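# The mesh-independent convergence order of inexact Uzawa algorithms for a friction problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the inexact Uzawa algorithms of Cheng and Han converge, uniformly in the mesh size $h$, for the simplified friction problem. We consider a convex polygon with friction on the whole boundary, an $L^2$ load, linear elements on quasi-uniform meshes with the trapezoidal rule, and a zero initial guess. Under Cheng and Han's step size conditions, the energy error after $n$ steps is $O(1/n)$. This order is sharp for every non-zero load, unless the friction bound is attained almost everywhere: however small the positive inner tolerance, for large $n$ and $h\le c/n$ some admissible preconditioner leaves an error of at least $c/n$. In contrast, under a regularity hypothesis that allows square-root stick–slip transitions, the exact Uzawa algorithm has total error $O(h+n^{-3/2+\varepsilon})$. The exponent $3/2$ cannot be raised when such a transition occurs.

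*Keywords:* Inexact Uzawa algorithm; Variational inequality of the second kind; Friction; Convergence order; Lower bound

## 1. Introduction

Friction problems are a main source of variational inequalities of the second kind, and the following scalar model is a standard test for numerical methods [5,9]. Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$, let $V=H^1(\Omega)$ and $f\in L^2(\Omega)$, and put

$$a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+uv)\,dx,\qquad j(v)=g\int_\Gamma|v|\,d\Gamma,\qquad l(v)=\int_\Omega fv\,dx.$$

By scaling, we take the friction bound to be $g=1$. The problem is

$$u\in V,\qquad a(u,v-u)+j(v)-j(u)\ge l(v-u)\quad\forall v\in V.\tag{1.1}$$

Write $\|v\|_V^2=a(v,v)$, and let $(\cdot,\cdot)$ be the inner product of $L^2(\Gamma)$. For $\mu\in L^2(\Gamma)$, define $U(\mu)\in V$ by $a(U(\mu),v)=l(v)-(\mu,v)$ for all $v\in V$. The solution of (1.1) has a unique multiplier $\lambda$ with

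$$u=U(\lambda),\qquad |\lambda|\le1,\qquad \lambda u=|u|\quad\text{a.e. on }\Gamma.\tag{1.2}$$

Let $V_h$ be the linear element spaces on a regular, quasi-uniform family of triangulations, with $h\le1$ tending to zero. Let $M_h$ be the space of traces of $V_h$, and $\Lambda_h=\{\mu\in M_h:|\mu|\le1\}$. The trapezoidal approximation of $(\cdot,\cdot)$ is denoted by $(\cdot,\cdot)_h$, and its norm by $\|\cdot\|_h$. For $\mu\in M_h$, define $U_h(\mu)\in V_h$ by

$$a(U_h(\mu),v)=l(v)-(\mu,v)_h\quad\forall v\in V_h.\tag{1.3}$$

The discrete solution is the unique pair with $\lambda_h\in\Lambda_h$, $u_h=U_h(\lambda_h)$ and $\lambda_hu_h=|u_h|$ at the boundary nodes. It is known that $u_h\to u$ in $V$ [9, Chapter II].

Let $\mathscr P:M_h\to\Lambda_h$ truncate the nodal values to $[-1,1]$. Every algorithm below starts from $u_h^0=0$, $\lambda_h^0=0$ and updates the multiplier by

$$\lambda_h^{n+1}=\mathscr P(\lambda_h^n+\rho u_h^{n+1}).\tag{1.4}$$

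The exact Uzawa algorithm takes $u_h^{n+1}=U_h(\lambda_h^n)$. Cheng and Han [5] replaced this solve by one preconditioned step, or by an inner iteration of fixed relative accuracy. They proved convergence, without a rate.

For linear saddle point problems with a uniform inf-sup condition, sufficiently accurate inner solves preserve mesh-independent geometric convergence [2,6,12]. Here that condition fails in the boundary $L^2$ norm, and the standard contraction factor of the exact algorithm is only $1-O(h)$. Slow convergence is a practical concern in contact computations; see, e.g., [13].

To our knowledge, the best published mesh-independent order for the exact algorithm is the order $1/2$ of general dual gradient methods, which acceleration raises to $1$ [1,17]. If the truncation is never active, the exact algorithm is Landweber's iteration, whose rates under source conditions are classical [7]. Rates for non-linear iterations are known when a Łojasiewicz inequality holds on a set containing the iterates [8]. The difficulty for (1.4) is that both the truncation and the inner errors reduce the smoothness of the iterates.

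In this paper we prove three results in the setting above.

- Under the step size conditions of [5], the inexact algorithms satisfy $\|u_h^n-u_h\|_V\le C/n$, uniformly in $h$ (Section 2).
- Suppose that $f\ne0$ and that $|\lambda|<1$ on a set of positive length. Then no better mesh-independent bound holds for all admissible preconditioners, whatever the smoothness of the solution and however small the positive inner tolerance (Section 3).
- Under a regularity hypothesis on $u$ and $\lambda$, the exact algorithm has every order below $3/2$, down to the discretization error. It has no order above $3/2$ if $\lambda$ has a square-root singularity (Section 4).

When both hypotheses hold, inexact solves thus cost half an order in the worst case. Accuracy $O(h)$ then takes about $h^{-1}$ steps instead of $O(h^{-2/3-\varepsilon})$.

Our estimate of tangential derivatives adapts the regularity argument of Brézis [4] and Grisvard [10, Chapter 3] to the iteration. The splitting of the inner errors follows the idea of non-linear interpolation [16]. The first monotone quantity in Lemma 2.3 is essentially that of [5].

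We write $\|\cdot\|_r$ for the norm of $H^r(\Gamma)$, defined by Fourier series in arc length. A prime denotes the arc length derivative, $|\mu|_1=\|\mu'\|_0$, and $I_h$ is nodal interpolation. Fix $c_0$, independent of $h$, such that

$$\|v\|_h^2\le c_0\|v\|_V^2\quad\forall v\in V_h.\tag{1.5}$$

Since $\|\mu\|_0^2\le\|\mu\|_h^2\le3\|\mu\|_0^2$ on $M_h$, such a constant exists by the trace theorem. The positive constants $c,C$ may depend on $\Omega$, $f$, the mesh family and the scalar parameters. They never depend on $h$, $n$ or the particular inner solver.

## 2. Inexact Uzawa algorithms

Let $R^n=U_h(\lambda_h^n)-u_h^n$ be the correction that an exact solve would make. The two algorithms of [5, Section 3] can be written as follows.

**Algorithm 2.1.** Let $a_0$ be a symmetric bilinear form with

$$a(v,v)\le a_0(v,v)\le\omega\,a(v,v)\quad\forall v\in V_h.\tag{2.1}$$

Compute $u_h^{n+1}$ from $a_0(u_h^{n+1}-u_h^n,v)=a(R^n,v)$ for all $v\in V_h$, and apply (1.4).

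**Algorithm 2.2.** Let $0\le\delta<1$, and let $\psi:V_h\to V_h$ be any map with

$$\|\psi(v)-v\|_V\le\delta\|v\|_V\quad\forall v\in V_h.\tag{2.2}$$

Put $u_h^{n+1}=u_h^n+\psi(R^n)/(1+\delta)$, and apply (1.4).

Denote the errors by $e^n=u_h^n-u_h$ and $\epsilon^n=\lambda_h^n-\lambda_h$. For $n\ge1$, the increments and the inner error are

$$d^n=u_h^n-u_h^{n-1},\qquad y^n=\lambda_h^n-\lambda_h^{n-1},\qquad z^n=u_h^n-U_h(\lambda_h^{n-1})=d^n-R^{n-1}.$$

Both algorithms satisfy

$$\|z^n\|_V^2\le-\beta\,a(z^n,d^n),\tag{2.3}$$

with $\beta=\omega-1$ and $\beta=2\delta/(1-\delta)$, respectively. For Algorithm 2.1, use $-a(z^n,v)=(a_0-a)(d^n,v)$ and the Cauchy–Schwarz inequality for $a_0-a$. For Algorithm 2.2, square the inequality $\|\delta d^n+z^n\|_V\le\delta\|d^n-z^n\|_V$.

We assume throughout that

$$\rho>0,\qquad \rho c_0+\beta/2<2.\tag{2.4}$$

For the two algorithms this reads $\rho<(5-\omega)/(2c_0)$ and $\rho<(2-3\delta)/((1-\delta)c_0)$, which are the conditions of [5]. The exact algorithm is the case $\beta=0$.

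By (1.3) and (1.5),

$$a(U_h(\mu)-U_h(\nu),v)=-(\mu-\nu,v)_h,\qquad\|U_h(\mu)-U_h(\nu)\|_V^2\le c_0\|\mu-\nu\|_h^2.\tag{2.5}$$

The map $\mathscr P$ is the projection onto $\Lambda_h$ for $(\cdot,\cdot)_h$. It is therefore non-expansive, and

$$(y^{n+1}-\rho u_h^{n+1},\lambda_h^{n+1}-\mu)_h\le0\quad\forall\mu\in\Lambda_h.\tag{2.6}$$

It also does not increase the absolute slope on any edge, so $|\mathscr P\mu|_1\le|\mu|_1$. We use the dual functional

$$F(\mu)=\tfrac12\|U_h(\mu)\|_V^2-\tfrac12\|u_h\|_V^2=\tfrac12\|U_h(\mu)-u_h\|_V^2+(\lambda_h-\mu,u_h)_h,\tag{2.7}$$

whose last term is non-negative on $\Lambda_h$.

The proof of the upper bound requires four lemmas.

**Lemma 2.3.** *There is a constant $c_1>0$ such that $t_n=\|\epsilon^n\|_h^2+c_1\|e^n\|_V^2$ is non-increasing and, for $0\le m<n$,*

$$\|e^n\|_V^2+F(\lambda_h^n)\le\frac{Ct_m}{n-m},\qquad\|y^n\|_h^2+\|R^n\|_V^2\le\frac{Ct_m}{(n-m)^2}.\tag{2.8}$$

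*Moreover, $t_0\le C$ and $\sum_{n\ge1}\|z^n\|_V\le C$.*

**Proof.** Increasing $\beta$ slightly if necessary, assume $\beta>0$. Choose $\beta_1>\beta$ and $0<\theta<1$ with $\rho c_0/\theta+\beta_1/2<2$, and set $c_1=\rho\beta_1/2$. For $n\ge1$, put

$$F_n=F(\lambda_h^n),\qquad W_n=\|y^n\|_h^2+\frac{2\rho}{\beta}\|z^n\|_V^2.$$

Since $R^n=U_h(\lambda_h^n)-U_h(\lambda_h^{n-1})-z^n$, we have $\|R^n\|_V^2\le CW_n$.

First, take $\mu=\lambda_h$ in (2.6):

$$\|\epsilon^{n+1}\|_h^2-\|\epsilon^n\|_h^2+\|y^{n+1}\|_h^2\le2\rho\big[(u_h,\epsilon^{n+1})_h+(e^{n+1},y^{n+1})_h+(e^{n+1},\epsilon^n)_h\big].$$

Here $2\rho(e^{n+1},y^{n+1})_h\le\theta\|y^{n+1}\|_h^2+\theta^{-1}\rho^2c_0\|e^{n+1}\|_V^2$. By (2.5) and (2.3),

$$\begin{aligned}(e^{n+1},\epsilon^n)_h&=-\|e^{n+1}\|_V^2+a(z^{n+1},d^{n+1}+e^n)\\&\le-\|e^{n+1}\|_V^2-(\beta^{-1}-\beta_1^{-1})\|z^{n+1}\|_V^2+\tfrac14\beta_1\|e^n\|_V^2.\end{aligned}$$

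Using (2.7) and $U_h(\lambda_h^{n+1})-u_h=e^{n+1}+R^{n+1}$, we obtain

$$t_n-t_{n+1}\ge c(F_{n+1}+W_{n+1}).\tag{2.9}$$

Second, for $n\ge1$, non-expansiveness gives $\|y^{n+1}\|_h\le\|y^n+\rho d^{n+1}\|_h$. Also,

$$\begin{aligned}(y^n,d^{n+1})_h&=-a(d^{n+1}-z^{n+1}+z^n,d^{n+1})\\&\le-(1-\beta/4)\|d^{n+1}\|_V^2+\beta^{-1}\big(\|z^n\|_V^2-\|z^{n+1}\|_V^2\big).\end{aligned}$$

Since $\|z^{n+1}\|_V\le\beta\|d^{n+1}\|_V$ by (2.3), it follows that

$$W_n-W_{n+1}\ge\rho(2-\beta/2-\rho c_0)\|d^{n+1}\|_V^2\ge c\|z^{n+1}\|_V^2.\tag{2.10}$$

Third, (2.5) and (2.6) with $\mu=\lambda_h^n$ give

$$F_{n+1}-F_n\le-(y^{n+1},u_h^{n+1}-z^{n+1})_h+\tfrac12c_0\|y^{n+1}\|_h^2\le-c\|y^{n+1}\|_h^2+C\|z^{n+1}\|_V^2.\tag{2.11}$$

Hence $E_n=F_n+C_1W_n$ satisfies $E_n-E_{n+1}\ge cW_{n+1}$ if $C_1$ is large enough.

The sequences $t_n$, $E_n$ and $W_n$ are thus non-increasing. Summing (2.9) gives $E_n\le Ct_m/(n-m)$. Summing the decrease of $E_k$ over the second half of $[m,n]$ gives $W_n\le Ct_m/(n-m)^2$; for $n=m+1$ this already follows from (2.9). These bounds imply (2.8).

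Finally, $t_0\le C$ because $|\lambda_h|\le1$. By (2.10), $\sum_{k>n}\|z^k\|_V^2\le CW_n\le Cn^{-2}$, and so $\sum_{n<k\le2n}\|z^k\|_V\le Cn^{-1/2}$. Sum over $n=1,2,4,\dots$ and use $\|z^1\|_V\le C$. □

We recall two elliptic estimates. Let $w$ solve

$$-\Delta w+w=\varphi\ \text{ in }\Omega,\qquad\partial_{\mathbf n}w=-\mu\ \text{ on }\Gamma,\tag{2.12}$$

and write $\|w\|_{2,\Omega}^2=\|w\|_V^2+\|D^2w\|_{L^2(\Omega)}^2$. Then

$$\|w\|_{2,\Omega}\le C\big(\|\varphi\|_{L^2(\Omega)}+\|\mu\|_{1/2}\big),\qquad\|w\|_1\le C\big(\|\varphi\|_{L^2(\Omega)}+\|\mu\|_0\big).\tag{2.13}$$

The first estimate is $H^2$ regularity on convex polygons [10, Chapter 4]. The second is the Rellich–Nečas estimate for the trace of $w$ [14, Theorem 4.24].

The next lemma is a form of Grisvard's identity.

**Lemma 2.4.** *If $\varphi\in L^2(\Omega)$ and $\mu\in W^{1,p}(\Gamma)$ with $1<p\le2$, then the solution of (2.12) satisfies*

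$$\|D^2w\|_{L^2(\Omega)}^2+2(\mu',w')\le\|\Delta w\|_{L^2(\Omega)}^2.$$

**Proof.** Suppose first that $w\in H^4(\Omega)$. With $\Gamma$ oriented counterclockwise, Green's formula gives

$$\|\Delta w\|_{L^2(\Omega)}^2-\|D^2w\|_{L^2(\Omega)}^2=2\int_\Omega\det D^2w\,dx=\sum_{\text{sides}}\int(\mu'w'-\mu w'')\,d\Gamma.$$

After integration by parts, the right side is $2(\mu',w')$ plus the terms $\mu(x)(w'(x^+)-w'(x^-))$ at the vertices $x$. At a vertex with exterior angle $\vartheta\in(0,\pi)$, the gradient of $w$ has component $-\mu(x)$ along both normals. Hence $w'(x^\pm)=\pm\mu(x)\tan(\vartheta/2)$, and the vertex term is non-negative.

Next let $\mu$ be smooth on each side and constant near each vertex. There is $w_1\in C^\infty(\overline\Omega)$, affine near the vertices, with $\partial_{\mathbf n}w_1=-\mu$. On a polygon, an $H^2$ function with zero normal derivative is an $H^2$ limit of $H^4$ functions with zero normal derivative [11, Section 1.6]. Applying this to $w-w_1$ proves the inequality for such $\mu$.

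These $\mu$ are dense in $W^{1,p}(\Gamma)\subset H^{1/2}(\Gamma)$. All terms pass to the limit, by (2.13) and the continuity of $w\mapsto w'$ from $H^2(\Omega)$ to $L^{p/(p-1)}(\Gamma)$. □

We also need some standard finite element facts [3]. On $\Gamma$ we have $(\mu',(I_hw)')=(\mu',w')$ for $\mu\in M_h$, and $|I_hw|_1\le|w|_1$. If $\mu\in M_h$, $w=U(\mu)$ and $v\in V_h$, inverse and trace inequalities on each side give

$$|v|_1\le Ch^{-1/2}\|v\|_V,\qquad|\mu|_1\le Ch^{-1/2}\|w\|_{2,\Omega}.$$

The quadrature error is $(\mu,v)_h-(\mu,v)=\sum_e\frac16h_e^2\int_e\mu'v'\,d\Gamma$, where $h_e$ is the length of the boundary edge $e$. Strang's lemma therefore yields

$$\|U_h(\mu)-w\|_V+\|I_hw-w\|_V+h^{1/2}|U_h(\mu)-I_hw|_1\le Ch\|w\|_{2,\Omega}.\tag{2.14}$$

This holds for any load, so it also applies to differences of solutions.

**Lemma 2.5.** (a) *For $\mu\in\Lambda_h$ and $w=U(\mu)$,*

$$|\mu+\rho I_hw|_1^2+\rho\|w\|_{2,\Omega}^2\le|\mu|_1^2+C,\tag{2.15}$$

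$$|\mu+\rho U_h(\mu)|_1^2\le(1+Ch)|\mu|_1^2+C.\tag{2.16}$$

(b) *For $\mu,\nu,\xi\in M_h$ and $r=\|U_h(\mu)-U_h(\nu)\|_V$,*

$$\|\mu-\nu\|_h\le3\|\mu-\nu-\xi\|_h+Cr^{2/3}\|\xi\|_1^{1/3},\tag{2.17}$$

$$\|\mu-\nu\|_h\le Ch^{-1/2}r,\qquad|U_h(\mu)-U_h(\nu)|_1\le C\|\mu-\nu\|_h.\tag{2.18}$$

**Proof.** (a) Since $|\mu|\le1$, the quantities $\|w\|_V$, $\|\Delta w\|_{L^2(\Omega)}$ and $|w|_1$ are bounded. Lemma 2.4 gives $\|w\|_{2,\Omega}^2+2(\mu',w')\le C$, and (2.15) follows on expanding the square. By (2.14) and the Cauchy–Schwarz inequality,

$$|\mu+\rho U_h(\mu)|_1^2\le\big(|\mu+\rho I_hw|_1+Ch^{1/2}\|w\|_{2,\Omega}\big)^2\le(1+Ch)\big(|\mu+\rho I_hw|_1^2+\rho\|w\|_{2,\Omega}^2\big).$$

This proves (2.16).

(b) Each $\xi\in M_h$ is the trace of some $v\in V_h$ with $\|v\|_V\le C\|\xi\|_{1/2}$ [15]. By (2.5),

$$\|\xi\|_h^2\le\|\mu-\nu-\xi\|_h\|\xi\|_h+Cr\|\xi\|_h^{1/2}\|\xi\|_1^{1/2}.$$

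Thus $\|\xi\|_h\le2\|\mu-\nu-\xi\|_h+Cr^{2/3}\|\xi\|_1^{1/3}$, which gives (2.17). The choice $\xi=\mu-\nu$ and an inverse inequality give the first bound in (2.18). By (2.13) and (2.14), the left side of the second bound is at most $C(\|\mu-\nu\|_0+h^{1/2}\|\mu-\nu\|_{1/2})\le C\|\mu-\nu\|_h$. □

We can now show that the iterates lie close to functions with controlled slope.

**Lemma 2.6.** *Let $L\ge1$, let $1\le N\le L/h$ be an integer, and let $n\le N$. There is $\xi^n\in\Lambda_h$ with*

$$\|\lambda_h^n-\xi^n\|_h\le C_LN^{-1/2},\qquad\|\xi^n\|_1\le C_LN^{1/2}.\tag{2.19}$$

*Consequently, if $\mu$ and $\nu$ are multiplier iterates of index at most $N$, from the same run or from two runs, then*

$$\|\mu-\nu\|_h\le C_L\big(N^{-1/2}+N^{1/6}\|U_h(\mu)-U_h(\nu)\|_V^{2/3}\big).\tag{2.20}$$

**Proof.** Truncate the Fourier series of $z^k|_\Gamma$ at frequency $N$, and let $\tilde z^k\in M_h$ be the nodal interpolant of the result. Since $\|z^k\|_{1/2}\le C\|z^k\|_V$,

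$$|\tilde z^k|_1\le CN^{1/2}\|z^k\|_V,\qquad\|z^k-\tilde z^k\|_h\le C(N^{-1/2}+hN^{1/2})\|z^k\|_V\le C_LN^{-1/2}\|z^k\|_V.$$

Define $\xi^0=0$ and $\xi^{k+1}=\mathscr P(\xi^k+\rho U_h(\xi^k)+\rho\tilde z^{k+1})$. The sequence $\lambda_h^k$ obeys the same recursion with $z^{k+1}$ in place of $\tilde z^{k+1}$. By (2.5) and $\rho c_0<2$, the map $\mu\mapsto\mu+\rho U_h(\mu)$ is non-expansive for $\|\cdot\|_h$. The first bound in (2.19) thus follows from $\sum_k\|z^k\|_V\le C$.

By (2.16), the numbers $x_k=(|\xi^k|_1^2+N)^{1/2}$ satisfy

$$x_{k+1}\le(1+Ch+C/N)x_k+CN^{1/2}\|z^{k+1}\|_V.$$

Hence $x_k\le C_LN^{1/2}$ for $k\le N$, which is the second bound. Now (2.20) follows from (2.17). □

**Theorem 2.7.** *Assume (2.4). For all $n\ge1$ and all $h$, Algorithms 2.1 and 2.2 satisfy*

$$\|u_h^n-u_h\|_V\le Cn^{-1},\qquad\|\lambda_h^n-\lambda_h\|_h\le Cn^{-1/2},\qquad\|y^n\|_h+\|R^n\|_V\le Cn^{-3/2}.\tag{2.21}$$

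**Proof.** Let $n\ge2$ be even and put $n_i=2^in$. By (2.7) and (2.8),

$$\|U_h(\lambda_h^{n_i})-u_h\|_V\le C(t_{n/2}/n_i)^{1/2}.$$

Let $J\ge0$ be the first index with $n_J\ge L/h$. By (2.18), $\|\epsilon^{n_J}\|_h\le CL^{-1/2}t_{n/2}^{1/2}$, with $C$ independent of $L$. Fix $L\ge1$ so that $CL^{-1/2}\le1/4$.

For $i<J$ we have $n_{i+1}\le2L/h$, so (2.20) gives

$$\|\lambda_h^{n_{i+1}}-\lambda_h^{n_i}\|_h\le C\big(n_i^{-1/2}+t_{n/2}^{1/3}n_i^{-1/6}\big).$$

Sum over $i$ and apply Young's inequality. Since $\|e^n\|_V\le Cn^{-1/2}$ by (2.8), we find

$$t_n^{1/2}\le\tfrac12t_{n/2}^{1/2}+Cn^{-1/2}.$$

Equivalently, $(nt_n)^{1/2}\le2^{-1/2}(\frac n2t_{n/2})^{1/2}+C$. Thus $nt_n$ is bounded along the powers of two, and by monotonicity for all $n$. Now apply (2.8) with $m=\lfloor n/2\rfloor$. □

For $\mu\in M_h$, let $\bar\mu$ be the step function that takes each nodal value on the two half edges adjacent to that node. Then $\|\bar\mu\|_0=\|\mu\|_h$ and $\|\bar\mu-\mu\|_0\le Ch|\mu|_1$.

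**Corollary 2.8.** *Both $\lambda_h$ and $\bar\lambda_h$ converge to $\lambda$ in $L^2(\Gamma)$ as $h\to0$.*

**Proof.** Fix $N$ and let $h\le1/N$. By (2.19) and (2.21), $\lambda_h$ is within $CN^{-1/2}$ in $L^2(\Gamma)$ of some $\xi\in M_h$ with $\|\xi\|_1\le CN^{1/2}$. Since $N$ is arbitrary, $\|\bar\lambda_h-\lambda_h\|_0\to0$, and every sequence $\lambda_h$ with $h\to0$ is precompact in $L^2(\Gamma)$. Passing to the limit in (1.3) shows that each limit point $\lambda_*$ satisfies $U(\lambda_*)=u$. Hence $\lambda_*=\lambda$. □

## 3. A lower bound for the inexact algorithms

We now show that Theorem 2.7 is sharp for each individual load that leaves part of the boundary below the friction bound. The idea is to let the preconditioner add a small oscillation to the multiplier, which the outer iteration removes only slowly. The oscillation must arrive late enough that the truncation cannot erase it. A chain of auxiliary directions provides this delay.

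**Theorem 3.1.** *Assume that $f\ne0$ and that $|\lambda|<1$ on a subset of $\Gamma$ of positive length. Let $\omega>1$, and assume (2.4) with $\beta=\omega-1$. There are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every $h\le c/n$, there are two symmetric forms $a_0^\pm$ satisfying (2.1) for which the iterates $u_\pm^n$ of Algorithm 2.1 satisfy*

$$\|u_+^n-u_-^n\|_V\ge c/n.\tag{3.1}$$

*In particular, $\max_\pm\|u_\pm^n-v\|_V\ge c/(2n)$, both for $v=u_h$ and for $v=u$. The same conclusion holds for Algorithm 2.2, with two linear maps $\psi_\pm$, for any $\delta>0$ satisfying (2.4).*

**Proof.** *Step 1: a set on which the truncation is eventually inactive.* By Lebesgue's density theorem, there are $\sigma>0$ and a segment $\gamma$ inside one side of $\Omega$ such that $|\lambda|\le1-3\sigma$ on $\gamma$, except on a set of length at most $|\gamma|/100$.

For any two runs, labelled $\pm$, and an integer $m\ge1$, put

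$$\Phi=\sum_{k>m}\big(|\bar y_+^k|+|\bar y_-^k|\big),\qquad G=\{x\in\gamma:|\bar\lambda_h(x)|\le1-2\sigma,\ \Phi(x)\le\sigma\}.$$

By (2.21), $\|\Phi\|_0\le Cm^{-1/2}$, with $C$ independent of the preconditioners. By Chebyshev's inequality and Corollary 2.8, we can therefore fix $m$ so that, for all small $h$ and any two runs,

$$|\gamma\setminus G|\le3|\gamma|/100.\tag{3.2}$$

From now on, constants may depend on $\gamma$, $\sigma$ and $m$. Since $\lambda_\pm^k\to\lambda_h$, we have $|\bar\lambda_\pm^k|\le1-\sigma$ on $G$ for $k\ge m$. Thus

$$\bar\lambda_\pm^k=\bar\lambda_\pm^{k-1}+\rho\bar u_\pm^k\quad\text{on }G,\qquad k>m.\tag{3.3}$$

*Step 2: the delay.* Since $f\ne0$, we have $u\ne0$, and hence $\|u_h\|_V\ge c$ for small $h$. Put $b_0=u_h/\|u_h\|_V$, and let $X$ be the span of all $U_h(\mu)$ with $\mu\in M_h$. Then $b_0\in X$ and $\dim X\le\dim M_h+1$. For small $h$, we can choose $b_1,\dots,b_m\in V_h$ orthonormal and orthogonal to $X$. Here and below, orthogonality refers to $a$.

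Let $\eta=(1-1/\omega)/4$ and define

$$B_0v=(1-2\eta)v-\eta\sum_{i=0}^{m-1}\big[a(v,b_i)b_{i+1}+a(v,b_{i+1})b_i\big].$$

Consider the auxiliary run $u_h^{k+1}=u_h^k+B_0R^k$ with the update (1.4). By induction, $u_h^k$ and $R^k$ lie in $X+\operatorname{span}\{b_1,\dots,b_k\}$ for $k\le m$. Consequently,

$$a(R^k,b_m)=0,\qquad0\le k<m.\tag{3.4}$$

*Step 3: the oscillation.* Let $K\ge4(2m+1)$ be an integer, to be fixed later. Divide $\gamma$ into segments $\gamma_1,\dots,\gamma_K$ of length $\ell=|\gamma|/K$, with midpoints $x_i$, and assume $h\le\ell/30$.

Fix a Lipschitz function $\phi$ on $\mathbb R^2$ that equals $1$ for $|x|\le1/5$ and $0$ for $|x|\ge3/10$. The functions $\phi_i=I_h\phi((\cdot-x_i)/\ell)$ have disjoint supports, and $\|\phi_i\|_V\le C$. On $\gamma$, the step function $\bar\phi_i$ equals $1$ within distance $\ell/6$ of $x_i$ and vanishes beyond distance $\ell/3$.

Consider the polytope of all $\alpha\in[-1,1]^K$ for which $Q=\sum_i\alpha_i\phi_i$ is orthogonal to $b_0,\dots,b_m$ and to the vectors $R^0,\dots,R^{m-1}$ of the auxiliary run. It contains $0$. Take an extreme point. There are $2m+1$ linear constraints, so all but at most $2m+1$ of its coordinates equal $\pm1$. Hence $0<\|Q\|_V\le CK^{1/2}$. Put $q=Q/\|Q\|_V$.

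By (3.2), at least $K/2$ indices satisfy both $|\alpha_i|=1$ and $|\gamma_i\setminus G|\le\ell/6$. For each such index, $\bar Q$ takes each of the values $\alpha_i$ and $0$ on a subset of $G\cap\gamma_i$ of length at least $\ell/6$. For all real $A$ and $t$, therefore,

$$\int_{G\cap\gamma_i}(t-A\bar Q)^2\,d\Gamma\ge\ell A^2/12.$$

For $S\in M_h$, Poincaré's inequality shows that $\bar S$ is within $C\ell|S|_1$ in $L^2(\gamma)$ of a function that is constant on each $\gamma_i$. We conclude that

$$\|\bar S-A\bar Q\|_{L^2(G)}\ge c|A|-CK^{-1}|S|_1.\tag{3.5}$$

*Step 4: the two preconditioners.* Define

$$B_\pm v=B_0v\mp\eta\big[a(v,b_m)q+a(v,q)b_m\big],\qquad a_0^\pm(v,w)=a(B_\pm^{-1}v,w).$$

We have $B_+=(1-2\eta)I-\eta T$. Here $T$ acts as the adjacency matrix of a path on the orthonormal vectors $b_0,\dots,b_m,q$, and as zero on their orthogonal complement. Moreover, $B_-=\mathcal RB_+\mathcal R$, where $\mathcal Rv=v-2a(v,q)q$.

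Since $\|T\|\le2$, both operators are self-adjoint with spectrum in $[1/\omega,1]$. Thus the forms are well defined, (2.1) holds, and Algorithm 2.1 reads $d_\pm^{k+1}=B_\pm R_\pm^k$. By (3.4) and the choice of $q$, both runs coincide with the auxiliary run through step $m$.

In the basis $b_0,\dots,b_m,q$, every term of the Neumann series $B_+^{-1}=\sum_{k\ge0}\eta^k(1-2\eta)^{-k-1}T^k$ has non-negative entries. The term $k=m+1$ gives

$$\tau:=a(B_+^{-1}u_h,q)\ge\eta^{m+1}\|u_h\|_V\ge c.$$

Because $\mathcal Ru_h=u_h$, we also have $B_+^{-1}u_h-B_-^{-1}u_h=2\tau q$. The inner errors $z_\pm^k=(I-B_\pm^{-1})d_\pm^k$ telescope, so (2.21) gives

$$\sum_{k=1}^n(z_+^k-z_-^k)=(I-B_+^{-1})u_+^n-(I-B_-^{-1})u_-^n=-2\tau q+\zeta,\qquad\|\zeta\|_V\le C/n.\tag{3.6}$$

*Step 5: separation of the runs.* Let $n>m$, and let $S$ be the trace of $\sum_{k<n}(U_h(\lambda_+^k)-U_h(\lambda_-^k))$. By (2.18) and (2.21), $|S|_1\le Cn^{1/2}$. Since the runs agree through step $m$, (3.3) and (3.6) give

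$$\bar\lambda_+^n-\bar\lambda_-^n=\rho(\bar S-2\tau\bar q+\bar\zeta)\quad\text{on }G.$$

Apply (3.5) with $A=2\tau/\|Q\|_V\ge cK^{-1/2}$:

$$\|\lambda_+^n-\lambda_-^n\|_h\ge cK^{-1/2}-CK^{-1}n^{1/2}-Cn^{-1}.$$

Choose $K=L_1n$ with a large fixed integer $L_1$. For large $n$, the right side is at least $c_2n^{-1/2}$ with $c_2>0$.

Now apply (2.20) with $L=1$ and $N=L_2n$. Choose the integer $L_2$ so that the first term on the right of (2.20) is at most $\frac12c_2n^{-1/2}$. Then

$$\|U_h(\lambda_+^n)-U_h(\lambda_-^n)\|_V\ge c/n.$$

Since $\|R_\pm^n\|_V\le Cn^{-3/2}$, this proves (3.1) for $n\ge n_0$. Every restriction placed on $h$ follows from $h\le c/n$ with $c$ small enough.

For Algorithm 2.2, take $\omega=(1+\delta)/(1-\delta)$ and $\psi_\pm=(1+\delta)B_\pm$. These maps satisfy (2.2) and produce the same two runs. □

**Remark 3.2.** Each preconditioner is fixed throughout its run, but its construction depends on $f$, $h$ and the target index $n$. The theorem does not say that a particular multigrid or conjugate gradient solver is this slow. It shows that a better order cannot follow from (2.1) or (2.2) alone, even when $\omega-1$ or $\delta$ is arbitrarily small.

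## 4. Comparison with the exact Uzawa algorithm

In this section $u_h^{n+1}=U_h(\lambda_h^n)$ and $0<\rho c_0<2$. For $1<p<2$, we use the following hypothesis on the solution of (1.2).

**(R$_p$)** The multiplier $\lambda$ belongs to $W^{1,p}(\Gamma)$, and the trace of $u$ belongs to $W^{2,p}$ on each side. Each vertex has a neighbourhood in $\Gamma$ on which $u$ either vanishes identically or has no zeros.

We assume this regularity and do not derive it from smoothness of $f$. For every $p<2$ it allows the usual stick–slip transition. There $|u|$ grows like the power $3/2$ of the distance on the slip side, and $1-|\lambda|$ like the power $1/2$ on the stick side.

**Theorem 4.1.** *Assume* (R$_p$). *For all $n\ge1$ and all $h$, the exact algorithm satisfies*

$$\|u_h^n-u\|_V\le C\big(h+n^{-(2-1/p)}\big).\tag{4.1}$$

**Proof.** Put $s=3/2-1/p\in(1/2,1)$ and $p^*=p/(p-1)$. We use the one-dimensional embeddings $W^{1,p}\subset H^s$ and $H^{1-s}\subset L^{p^*}$. The left side of (4.1) is bounded, so we may assume that $h$ is small and $n\ge3$.

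*Step 1: two comparison sequences.* For $\mu,\nu\in M_h$ and $v,w\in V_h$, non-expansiveness, (2.5) and $\rho c_0<2$ give

$$\begin{aligned}\|\mathscr P(\mu+\rho v)-\mathscr P(\nu+\rho w)\|_h^2\le{}&\|\mu-\nu\|_h^2-c\|v-w\|_V^2\\&+C\big(\|v-U_h(\mu)\|_V^2+\|w-U_h(\nu)\|_V^2\big).\end{aligned}\tag{4.2}$$

The first comparison sequence is constant. By (2.13), $u\in H^2(\Omega)$. Both $u$ and $\lambda$ are continuous, so (1.2) gives $I_h\lambda=\mathscr P(I_h\lambda+\rho I_hu)$. We have $\|\lambda-I_h\lambda\|_{L^p(\Gamma)}\le Ch$, and hence $\|u-U(I_h\lambda)\|_V\le Ch$. Since $I_h\lambda$ is bounded in $W^{1,p}(\Gamma)$, (2.13) and (2.14) imply

$$\|I_hu-U_h(I_h\lambda)\|_V\le Ch.\tag{4.3}$$

Apply (4.2) to the pairs $(\lambda_h,u_h)$ and $(I_h\lambda,I_hu)$ to obtain $\|u_h-I_hu\|_V\le Ch$. Also,

$$(\lambda_h-I_h\lambda,u_h)_h\le(\lambda_h-I_h\lambda,u_h-I_hu)_h=a(U_h(I_h\lambda)-u_h,u_h-I_hu).$$

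Consequently,

$$\|u_h-u\|_V\le Ch,\qquad F(I_h\lambda)\le Ch^2.\tag{4.4}$$

The second comparison sequence uses the continuous solution operator:

$$\mu^0=0,\qquad w^k=U(\mu^k),\qquad\mu^{k+1}=\mathscr P(\mu^k+\rho I_hw^k).$$

Summing (2.15) gives the first of the bounds

$$\sum_{i<k}\|w^i\|_{2,\Omega}^2\le Ck,\qquad\|\mu^k-\lambda_h^k\|_h^2\le Ckh^2.\tag{4.5}$$

The second then follows from (4.2) and (2.14).

Put $\chi^k=\mu^k-\lambda$, $v^k=w^k-u$ and $N=\lfloor h^{-1/(s+1/2)}\rfloor$. For $1\le k\le N$, we have $kh^2\le k^{-2s}$ and $\|\lambda-I_h\lambda\|_0\le Ch^s\le Ck^{-s}$. Sum (4.2) for the two comparison sequences, and use (2.14), (4.3) and (4.5). This gives

$$\|\chi^k\|_0^2+\sum_{i=m}^{k-1}\|v^i\|_V^2\le C\big(\|\chi^m\|_0^2+k^{-2s}\big),\qquad0\le m<k\le N.\tag{4.6}$$

In the next two steps we bound

$$\kappa_0=\max_{1\le k\le N}k^s\|\chi^k\|_0,\qquad\kappa_1=\max_{1\le k\le N}k^{s-1}\|\mu^k\|_1.$$

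*Step 2: the error in terms of the slope.* By the definition of $U$, $\|\chi^k\|_{-1/2}\le C\|v^k\|_V$. Splitting the Fourier series at any frequency $M>0$ gives

$$\|\chi^k\|_0\le C\big(M^{1/2}\|v^k\|_V+M^{-1}\|\mu^k\|_1+M^{-s}\big),\tag{4.7}$$

$$\|\chi^k\|_{1-s}\le C\big(M^{1-s}\|\chi^k\|_0+M^{-s}\|\mu^k\|_1+M^{1-2s}\big).\tag{4.8}$$

Let $2\le k\le N$. By (4.6), some index $i$ with $\lfloor k/2\rfloor\le i<k$ satisfies $\|v^i\|_V\le C(1+\kappa_0)k^{-s-1/2}$. Apply (4.7) at this index with $M=\theta k$, and then (4.6) with $m=i$:

$$k^s\|\chi^k\|_0\le C\theta^{1/2}\kappa_0+C_\theta(1+\kappa_1).$$

Since $\|\chi^1\|_0\le C$, a small fixed $\theta$ yields

$$\kappa_0\le C(1+\kappa_1).\tag{4.9}$$

*Step 3: the slope in terms of the error.* Scalar truncation is monotone and non-expansive. On each edge, therefore,

$$|(\mu^{k+1})'|^2\le(\mu^{k+1})'(\mu^k+\rho I_hw^k)'.$$

Integration gives

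$$|\mu^{k+1}|_1^2\le|\mu^k|_1^2-|\mu^{k+1}-\mu^k|_1^2+2\rho\big((\mu^{k+1})',(w^k)'\big).\tag{4.10}$$

The multiplier is locally constant where $u\ne0$, and $u'=0$ almost everywhere where $u=0$. Thus $\lambda'u'=0$ almost everywhere, and the last inner product equals

$$\big((\mu^{k+1}-\mu^k)',(v^k)'\big)+\big((\chi^k)',(v^k)'\big)+\big(\lambda',(v^k)'\big)+\big((\chi^{k+1})',u'\big).$$

We estimate these four terms in turn, noting that $v^k$ solves (2.12) with $\varphi=0$ and $\mu=\chi^k$.

The first term is absorbed by the negative term in (4.10), at the cost of $C|v^k|_1^2\le C\|\chi^k\|_0^2$. The second is at most $C\|\chi^k\|_0^2$, by Lemma 2.4 and $\Delta v^k=v^k$. Since $|\chi^k|\le2$, both bounds are at most $C\|\chi^k\|_{1-s}$.

For the third term, (2.13) shows that $\chi^k\mapsto(v^k)'$ is bounded from $H^r(\Gamma)$ to $H^r$ of each side, for $r=0$ and $r=1/2$. By interpolation, the same holds for $r=1-s$. The third term is therefore at most $C\|\lambda'\|_{L^p(\Gamma)}\|\chi^k\|_{1-s}$.

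Integration by parts on each side bounds the fourth term by

$$C\|\chi^{k+1}\|_{1-s}+C\sum_x|\chi^{k+1}(x)|,$$

where $x$ runs over the vertices with $u(x)\ne0$. For $1\le k\le N$, (2.13), (4.5) and (2.21) give

$$\|v^k\|_{L^\infty(\Gamma)}\le C\|\chi^k\|_0\le C\big(k^{-1/2}+\|\lambda_h-\lambda\|_0\big).$$

By Corollary 2.8, for small $h$ this is at most $|u(x)|/2$ once $k$ exceeds a fixed index. From then on, $\mu^k(x)$ moves towards $\lambda(x)=\operatorname{sign}u(x)$ by at least $\rho|u(x)|/2$ per step until it reaches this value, where it stays. The vertex terms thus have a bounded sum over $k<N$.

By (4.8) with $M=i$, we have $\|\chi^i\|_{1-s}\le C(1+\kappa_0+\kappa_1)i^{1-2s}$. Summing (4.10), we obtain

$$\|\mu^k\|_1^2\le C+C\sum_{i=1}^k\|\chi^i\|_{1-s}\le C(1+\kappa_0+\kappa_1)k^{2-2s},\qquad1\le k\le N.$$

Hence $\kappa_1^2\le C(1+\kappa_0+\kappa_1)$. Together with (4.9), this gives $\kappa_0+\kappa_1\le C$. In view of (4.5),

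$$\|\mu^k\|_1\le Ck^{1-s},\qquad\|\lambda_h^k-I_h\lambda\|_h\le Ck^{-s},\qquad1\le k\le N.\tag{4.11}$$

*Step 4: the energy error.* The functional $F$ is convex. Its gradient for $(\cdot,\cdot)_h$ is $-U_h(\cdot)|_\Gamma$, which has Lipschitz constant at most $c_0$. Combining these facts with (2.6) gives

$$2\rho\big(F(\lambda_h^{k+1})-F(I_h\lambda)\big)\le\|\lambda_h^k-I_h\lambda\|_h^2-\|\lambda_h^{k+1}-I_h\lambda\|_h^2+(\rho c_0-1)\|y^{k+1}\|_h^2.$$

Let $m=\min\{\lfloor(n-1)/2\rfloor,N\}$, and sum over $m\le k<2m$. The values $F(\lambda_h^k)$ are non-increasing by (2.11), and $\sum_{k>m}\|y^k\|_h^2\le Cm^{-2}$ by (2.21). Using (4.4) and (4.11), we find

$$\tfrac12\|u_h^n-u_h\|_V^2\le F(\lambda_h^{n-1})\le C(h^2+m^{-1-2s})\le C(h^2+n^{-1-2s}).$$

Since $s+1/2=2-1/p$, this and (4.4) prove (4.1). □

The limiting exponent $3/2$ is also sharp.

**Theorem 4.2.** *Assume* (R$_p$) *for every $p\in(1,2)$. Suppose that $u=0$ on an open arc $\gamma\subset\Gamma$ and that $\lambda\notin H^1(\gamma)$. Then there is no $\alpha>3/2$ for which the exact algorithm satisfies $\|u_h^n-u\|_V\le C(h+n^{-\alpha})$ for all $n$ and $h$.*

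**Proof.** Suppose that such an $\alpha$ exists, and keep the notation of the preceding proof. Given $n$, choose a mesh with $h\le n^{-\alpha-1/2}$, so that $n\le N$. By (2.14), (2.5) and (4.5),

$$\|v^k\|_V\le\|u_h^{k+1}-u\|_V+Chk^{1/2}\le Ck^{-\alpha},\qquad1\le k\le n.$$

Now (4.7) with $M=k^{2\alpha/3}$ and (4.11) give

$$\|\chi^k\|_0\le C\big(k^{1-s-2\alpha/3}+k^{-2\alpha s/3}\big).$$

Fix $s$ so close to $1$ that the right side is summable in $k$.

Let $\gamma_h$ be the union of the edges contained in $\gamma$. There $w^k=v^k$, so (2.13) yields

$$\|(\mu^n)'\|_{L^2(\gamma_h)}\le\rho\sum_{k<n}|v^k|_1\le C\sum_{k<n}\|\chi^k\|_0\le C.$$

As $n\to\infty$, the sets $\gamma_h$ exhaust $\gamma$ and $\mu^n\to\lambda$ in $L^2(\Gamma)$. Hence $\lambda\in H^1(\gamma)$, a contradiction. □

We can now compare the numbers of steps needed to reach discretization accuracy.

**Corollary 4.3.** *Assume the hypotheses of Theorem 3.1, and* (R$_p$) *for every $p\in(1,2)$.*

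(a) *For each $\varepsilon>0$, the exact algorithm satisfies $\|u_h^n-u\|_V=O(h)$ for all $n\ge h^{-2/3-\varepsilon}$.*

(b) *For the inexact algorithms, a prescribed number $n(h)\to\infty$ of steps gives $\|u_h^{n(h)}-u\|_V=O(h)$, uniformly over the admissible inner solvers, if and only if $\liminf_{h\to0}h\,n(h)>0$.*

**Proof.** For (a), take $p$ close to $2$ in Theorem 4.1. Sufficiency in (b) follows from (2.21) and (4.4). If $h\,n(h)\to0$ along a subsequence, Theorem 3.1 gives errors of at least $c/n(h)$, which are not $O(h)$. □

**Example 4.4.** The hypotheses of all the theorems can hold together on any convex polygon. Choose an affine coordinate $x$ on one side, such that $[-2,2]$ lies in the interior of that side. On this side prescribe

$$u=(1-x^2)_+^{3/2},\qquad\lambda=\big(1-(x^2-1)_+^{1/2}\big)_+,$$

and set both functions to zero on the other sides. They are compactly supported in one side and belong to $H^{3/2}$ and $H^{1/2}$, respectively. The trace theorem gives an extension $u\in H^2(\Omega)$ with $\partial_{\mathbf n}u=-\lambda$. With $f=-\Delta u+u$, the pair $(u,\lambda)$ satisfies (1.2).

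Hypothesis (R$_p$) holds for every $p<2$. On the arc $1<x<\sqrt2$ we have $u=0$, $|\lambda|<1$ and $\lambda'\notin L^2$. For this load, the supremum of the mesh-independent orders of the exact algorithm is $3/2$. For every positive inner tolerance allowed by (2.4), the worst-case order of the inexact algorithms is exactly $1$.
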